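# Sketched Low-Rank Approximations Satisfy Sharp Gap-Free Bounds in Every Schatten Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real matrix $A$ is projected onto $k$ dominant left singular vectors of a matrix $C$ that may have a different number of columns. We bound the loss of accuracy by a majorization inequality in $AA^T-CC^T$. The bound requires no singular value gap and has at most $k$ terms, each of which passes from first to second order as the singular values of $C$ separate. It sharpens the Schatten $p$-norm theorem of Drineas and Ipsen and removes its growth with the matrix dimension. It also extends that theorem from even $p$ to all $p>0$, with the best possible constants, and to all unitarily invariant norms. In the two-norm and the Frobenius norm the bound is the exact worst case for each $C$ whose leading squared singular values exceed the perturbation level, and no other projector does better. When $A$ has a sufficiently large gap, we determine the exact worst case for every $p\ge2$.

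**AMS subject classifications.** 15A18, 15A42, 15A60, 65F15, 65F35.

## 1. Introduction

Sampling and streaming algorithms replace a large matrix $A\in\mathbb R^{m\times n}$ by a sketch $C\in\mathbb R^{m\times c}$ for which $E=AA^T-CC^T$ is small [2, 5, 6]. They then approximate $A$ by $PA$, where $P$ projects onto $k$ dominant left singular vectors of $C$.

The benchmark for $PA$ is a best rank-$k$ approximation $A_k$. Drineas, Kannan and Mahoney [5, Theorems 2 and 3] compared the two in the Frobenius norm and the two-norm. Drineas and Ipsen [4, Section 1.4.2 and Theorem 2.7] extended the comparison to Schatten norms with even $p$:

$$\|(I-P)A\|_{S_p}^2\le\|A-A_k\|_{S_p}^2+2\min\left\{\|E\|_{S_{p/2}},\ (m-k)^{1/p}\|E\|_{S_p}\right\}.\tag{1.1}$$

(Their statement has $m-c$ in place of $m-k$. We quote the factor that their proof gives.)

In statistics, the Frobenius case is known as the excess risk of principal component analysis. There, Reiß and Wahl [13] have a dimension-free first-order bound, and a second-order bound under a gap. Li and Woodruff [10] treat other Schatten norms, at the price of a factor larger than one in front of the optimal error. Luo, Han and Zhang [11] treat additive perturbations of matrices of rank exactly $k$.

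Our aim is the sharp form of (1.1). We compare the individual singular values of $(I-P)A$ and $A-A_k$, and derive all norm bounds from this comparison.

**Overview.** Sections 1.1–1.3 fix notation and collect standard facts, and Section 1.4 states the results. The proofs are in Section 2 (no gap), Section 3 (with a gap), and Appendix A.

### 1.1. Singular Values and Projectors

Throughout, $1\le k<m$ and

$$\kappa=\min\{k,m-k\},\qquad G=AA^T,\qquad H=CC^T,\qquad E=G-H.$$

Singular values $\sigma_j$, and eigenvalues $\lambda_j$ of symmetric matrices, are in non-increasing order. Lists of singular values, and other non-negative vectors, are padded with zeros as needed.

Let $\hat u_1,\dots,\hat u_m$ be the left singular vectors in any full SVD of $C$, and set

$$h_j=\sigma_j(C)^2,\qquad P=\hat u_1\hat u_1^T+\dots+\hat u_k\hat u_k^T.$$

Ties may be broken arbitrarily. If $\operatorname{rank}(C)\ge k$, then $P=C_kC_k^\dagger$.

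The *compression* of a symmetric matrix $M$ to a subspace with orthonormal basis $S$ is $S^TMS$. If the subspace has codimension $a$, then Cauchy interlacing gives $\lambda_{j+a}(M)\le\lambda_j(S^TMS)\le\lambda_j(M)$.

For $1\le j\le m-k$ define

$$\mu_j=\sigma_j\big((I-P)A\big)^2,\qquad \tau_j=\sigma_{k+j}(A)^2,\qquad d_j=\mu_j-\tau_j.$$

We call $d$ the *excess*. The $\mu_j$ are the eigenvalues of the compression of $G$ to $\ker(P)$. Hence, for this or any other orthogonal projector of rank $k$,

$$\tau_j\le\mu_j\le\sigma_j(A)^2.\tag{1.2}$$

### 1.2. Schatten $p$-norms and Majorization

For $0<p\le\infty$ let $\|M\|_{S_p}=\|\sigma(M)\|_{\ell_p}$, which is a quasi-norm if $p<1$. Thus $\|M\|_2=\|M\|_{S_\infty}$ and $\|M\|_F=\|M\|_{S_2}$. A unitarily invariant norm has the form $\|M\|_\Phi=\Phi(\sigma(M))$, where $\Phi$ is a symmetric gauge function on $\mathbb R^m$.

For non-negative vectors, $x\prec_w y$ means that for each $\ell$, any $\ell$ entries of $x$ sum to at most the sum of the $\ell$ largest entries of $y$.

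**Lemma 1.1** ([1, Chapters III and IV]). *Let $M,M'$ be symmetric of order $m$.*

- *Fan dominance: If $x\prec_w y$, then $\Phi(x)\le\Phi(y)$ for every symmetric gauge function $\Phi$.*
- *Weyl's inequalities: $\lambda_m(M')\le\lambda_j(M+M')-\lambda_j(M)\le\lambda_1(M')$.*
- *Ky Fan's principle: If $z_1,\dots,z_r$ are orthonormal and $\omega_1\ge\dots\ge\omega_r\ge0$, then*

$$\sum_{j=1}^r\omega_j\lambda_{m+1-j}(M)\le\sum_{j=1}^r\omega_j\,z_j^TMz_j\le\sum_{j=1}^r\omega_j\lambda_j(M).\tag{1.3}$$

The weighted form (1.3) follows from the usual one, where $\omega_j=1$, by summation by parts.

### 1.3. Spreads and Nested Gaps

For $1\le j\le\kappa$, define the *spreads* of $E$ and the *nested gaps* of a matrix $M$ by

$$s_j=\lambda_j(E)-\lambda_{m+1-j}(E),\qquad g_j(M)=\sigma_{k+1-j}(M)^2-\sigma_{k+j}(M)^2.$$

Then $2\|E\|_2\ge s_1\ge\dots\ge s_\kappa\ge0$ and $0\le g_1(M)\le\dots\le g_\kappa(M)$. The vector of spreads comes from the analysis of Ritz values [8, 12].

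**Lemma 1.2.** *Let $N$ be symmetric with eigenvalues $\pm\omega_1,\dots,\pm\omega_r$ and zeros otherwise, where $\omega_1\ge\dots\ge\omega_r\ge0$ and $r\le\kappa$. Then $\operatorname{tr}(EN)\le\sum_{j\le r}\omega_js_j$.*

*Proof.* Expand $N$ in its eigenvectors. With $M=E$, apply the upper bound in (1.3) to the eigenvectors for $+\omega_j$, and the lower bound to those for $-\omega_j$. ∎

Gaps and spreads are combined through the function

$$\varphi(g,s)=\max_{0\le t\le1}\,(st-gt^2)=\begin{cases}s-g,&2g\le s,\\ s^2/(4g),&2g>s,\end{cases}\qquad g,s\ge0.$$

It is non-increasing in $g$, non-decreasing in $s$, and at most $s$. For $g>0$ it is also at most $s^2/(4g)$.

### 1.4. Highlights of the Main Results

We state upper bounds for arbitrary matrices (Section 1.4.1), their optimality for a given sketch (Section 1.4.2), and the worst case for a given matrix with a gap (Section 1.4.3).

#### 1.4.1. Bounds that hold without a gap

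The main result makes no assumptions on $A$ and $C$.

**Theorem 1** (Majorization of the excess). *Let $\varphi_j=\varphi(g_j(C),s_j)$ for $1\le j\le\kappa$. Then*

$$d\prec_w(\varphi_1,\dots,\varphi_\kappa).$$

*Consequently, for $2\le p\le\infty$,*

$$\|(I-P)A\|_{S_p}^2\le\big\|(\tau_j+\varphi_j)_j\big\|_{\ell_{p/2}}\le\|A-A_k\|_{S_p}^2+\big\|(\varphi_j)_j\big\|_{\ell_{p/2}}.\tag{1.4}$$

*Proof.* See Section 2.2. ∎

Theorem 1 profits from decaying singular values even when $\sigma_k(C)=\sigma_{k+1}(C)$. For instance, if $\|E\|_2\le\epsilon$ and $g_j(C)\ge(j-1)\delta$ for some $\delta>0$, then

$$\|(I-P)A\|_F^2-\|A-A_k\|_F^2\le2\epsilon+\frac{\epsilon^2}{\delta}(1+\ln k).$$

From the same information, (1.1) gives $2\epsilon\sqrt{m(m-k)}$, and the standard first-order argument [13, (2.5)] gives $2k\epsilon$.

The next result covers norms outside the scope of (1.1), such as the nuclear norm.

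**Theorem 2** (Small $p$, and unitarily invariant norms). *Let $\psi_j=\varphi(h_{k+1-j}-h_{k+1},\,s_1)$ for $1\le j\le\kappa$. For $0<p\le2$,*

$$\|(I-P)A\|_{S_p}^p\le\|A-A_k\|_{S_p}^p+\min\Big\{\sum_{j\le\kappa}\psi_j^{p/2},\ \ \kappa^{1-p/2}\Big(\sum_{j\le\kappa}\varphi_j\Big)^{p/2}\Big\}.\tag{1.5}$$

*For every unitarily invariant norm,*

$$\|(I-P)A\|_\Phi\le\|A-A_k\|_\Phi+\Phi\big(\sqrt{\psi_1},\dots,\sqrt{\psi_\kappa}\big).\tag{1.6}$$

*Proof.* See Section 2.3. ∎

The closest earlier bound for $p<2$ is implicit in [10, Lemmas 3.1–3.4], which also allow multiplicative errors in $CC^T$. For additive errors, that argument gives $(1+O(\delta))\|A-A_k\|_{S_p}^p+O(k/\delta)\|E\|_2^{p/2}$, where $0<\delta\le1/2$. The right side of (1.5) never exceeds $\|A-A_k\|_{S_p}^p+k(2\|E\|_2)^{p/2}$.

Discarding the gaps gives the optimal version of (1.1).

**Corollary 1** (Best constants). *Let $0<p\le\infty$, $1\le q\le\infty$, and $\nu=\min\{p,2\}$. Then*

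$$\|(I-P)A\|_{S_p}^\nu\le\|A-A_k\|_{S_p}^\nu+\big(K_{p,q}\|E\|_{S_q}\big)^{\nu/2},\qquad K_{p,q}=2^{1-1/q}\,\kappa^{\max\{0,\,2/p-1/q\}}.$$

*For every $m,k,p,q$, the constant $K_{p,q}$ is the smallest possible.*

*Proof.* See Section 2.4. ∎

Thus the constants $2$ and $2(m-k)^{1/p}$ in (1.1) become $2^{1-2/p}$ and $2(\kappa/2)^{1/p}$. The case $p=q=\infty$ is [5, Theorem 3]. The cases with $p=2$ follow from the known inequality [13, (2.5)]; see [13, Proposition 2.2] for $q=2$.

#### 1.4.2. Optimality for a given sketch

Theorem 1 is also sharp when $C$ is fixed.

**Theorem 3** (Exact worst case for given $C$).

1. *Let $1\le\ell\le\kappa$ and $0<\epsilon\le\sigma_{k+\ell}(C)^2$. Then*
$$\min_Q\ \max_A\ \sum_{j=1}^\ell\Big(\sigma_j\big((I-Q)A\big)^2-\sigma_{k+j}(A)^2\Big)=\sum_{j=1}^\ell\varphi\big(g_j(C),2\epsilon\big).$$
*Here $Q$ ranges over the orthogonal projectors of rank $k$, and $A$ over the matrices with $m$ rows and $\|AA^T-CC^T\|_2\le\epsilon$. The minimum is attained at $Q=P$. For $\ell=\kappa$, the same holds with the left sum replaced by $\|(I-Q)A\|_F^2-\|A-A_k\|_F^2$.*

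2. *Let $g_1(C)>0$ and $2g_1(C)\ge t_1\ge\dots\ge t_\kappa\ge0$. Then there is a matrix $A$ with $s_j=t_j$ for all $j$ and $d=(\varphi_1,\dots,\varphi_\kappa,0,\dots,0)$.*

*Proof.* See Section 2.5. ∎

**Remark 1** (Tightness).

- The case $\ell=1$ of part 1 is the two-norm. So in the two-norm and the Frobenius norm, no rank-$k$ projector chosen from $C$ and $\epsilon$ has a better guarantee than (1.4).
- In part 2, the first inequality in (1.4) is an equality for all $p\ge2$ at once.
- If in part 2 also $\operatorname{rank}(C)=k$ and $t_1=t_\kappa$, then the constructed $A$ has $\tau=0$ and $\mu_j=\varphi_j=\psi_j$. Hence (1.5) and (1.6) are equalities.

#### 1.4.3. The worst case in the presence of a gap

Now $A$ is fixed and the sketch varies.

**Theorem 4** (Exact worst case for given $A$). *Let $s_1<g_1(A)$, and*

$$e_j=\tfrac12\Big(g_j(A)-\sqrt{g_j(A)^2-s_j^2}\Big),\qquad1\le j\le\kappa.$$

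*Then $d\prec_w e$, and*

$$\|(I-P)A\|_{S_p}^2\le\|\tau+e\|_{\ell_{p/2}},\qquad2\le p\le\infty.\tag{1.7}$$

*For every $A$ and all prescribed spreads $g_1(A)>s_1\ge\dots\ge s_\kappa\ge0$, some $C$ with $\|E\|_2=s_1/2$ attains equality in (1.7) for all $p$ at once.*

*Proof.* See Sections 3.2 and 3.3. ∎

In particular, if $2\epsilon<g_1(A)$, then (1.7) with $s_j=2\epsilon$ is the largest squared error over all sketches with $\|E\|_2\le\epsilon$. For a fixed $A$ with a smaller gap, Theorems 1 and 2 still apply, but we do not determine the exact worst case.

Since $e_j\le s_j^2/(2g_j(A))$, the Frobenius excess in Theorem 4 is at most $\|E\|_F^2/g_1(A)$. This is half the second-order bound in [13, Proposition 2.2]. The expression $e_1$ is familiar from the Kato–Temple inequality. The bounds of Li and Li [9] and their majorization form by Zhang and Li [14] are related. Those are stated in terms of distances between the spectra of the compressions of $G$ to $\operatorname{range}(P)$ and $\ker(P)$, and the majorization form uses one distance for all terms. Theorem 4 has a separate gap for each term, and these gaps depend only on $A$.

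## 2. Approximation errors without a gap

We reduce sums of excesses to rotations in orthogonal planes (Section 2.1). From this we derive the upper bounds (Sections 2.2–2.4) and the matching lower bounds (Section 2.5).

### 2.1. The excess, and plane rotations

Given orthonormal vectors $x_1,\dots,x_r,y_1,\dots,y_r$ and angles $\theta_j\in[0,\pi/2]$, set

$$w_j=\cos\theta_j\,y_j+\sin\theta_j\,x_j,\qquad N=\sum_{j=1}^r\big(y_jy_j^T-w_jw_j^T\big).\tag{2.1}$$

On the plane spanned by $x_j$ and $y_j$, the matrix $N$ has trace $0$ and determinant $-\sin^2\theta_j$. So its eigenvalues are $\pm\sin\theta_j$ and zeros. For symmetric $M$,

$$\operatorname{tr}(MN)=-\sum_{j=1}^r\sin^2\theta_j\,\big(x_j^TMx_j-y_j^TMy_j\big)-\sum_{j=1}^r\sin2\theta_j\;x_j^TMy_j.\tag{2.2}$$

**Lemma 2.1.** *Let $G$ be any symmetric matrix of order $m$, and $P$ any orthogonal projector of rank $k$. Let $\mu_j$ be the eigenvalues of the compression of $G$ to $\ker(P)$, and $\tau_j=\lambda_{k+j}(G)$. Let $J\subseteq\{1,\dots,m-k\}$ have $\ell\ge1$ elements, and put $r=\min\{\ell,k\}\le\kappa$.*

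*Then there are orthonormal $x_1,\dots,x_r\in\operatorname{range}(P)$, orthonormal $y_1,\dots,y_r\in\ker(P)$, and angles $\pi/2\ge\theta_1\ge\dots\ge\theta_r\ge0$ such that $N$ in (2.1) satisfies*

$$\sum_{j\in J}(\mu_j-\tau_j)\le\operatorname{tr}(GN).$$

*Proof.* See Appendix A. ∎

### 2.2. Approximation errors for $p\ge2$

We split $G=H+E$, as in the Frobenius argument [13, (2.5)]. That argument drops the contribution of $H$, whereas we keep it, plane by plane.

*Proof of Theorem 1.* Fix $J$ and take $N$ from Lemma 2.1.

**1. Contribution of $E$.** Lemma 1.2 gives $\operatorname{tr}(EN)\le\sum_{j\le r}s_j\sin\theta_j$.

**2. Contribution of $H$.** Since $H$ commutes with $P$, we have $x_j^THy_j=0$. The compression of $H$ to $\operatorname{range}(P)$ has eigenvalues $h_1,\dots,h_k$, and the one to $\ker(P)$ has eigenvalues $h_{k+1},\dots,h_m$. Applying (1.3) to each gives

$$\sum_j\sin^2\theta_j\,x_j^THx_j\ge\sum_j\sin^2\theta_j\,h_{k+1-j},\qquad\sum_j\sin^2\theta_j\,y_j^THy_j\le\sum_j\sin^2\theta_j\,h_{k+j}.$$

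By (2.2), $\operatorname{tr}(HN)\le-\sum_{j\le r}g_j(C)\sin^2\theta_j$.

**3. Majorization.** Adding the two contributions yields

$$\sum_{j\in J}d_j\le\sum_{j=1}^r\big(s_j\sin\theta_j-g_j(C)\sin^2\theta_j\big)\le\sum_{j=1}^{\min\{|J|,k\}}\varphi_j.\tag{2.3}$$

This is the claimed majorization.

**4. Norms.** With $J=\{1,\dots,\ell\}$ for each $\ell$, (2.3) shows $\mu\prec_w(\tau_j+\varphi_j)_j$. Moreover, $\|(I-P)A\|_{S_p}^2=\|\mu\|_{\ell_{p/2}}$ and $\|A-A_k\|_{S_p}^2=\|\tau\|_{\ell_{p/2}}$. Fan dominance and the triangle inequality in $\ell_{p/2}$ give (1.4). ∎

### 2.3. Approximation errors for $p\le2$, and unitarily invariant norms

Concave functions do not preserve weak majorization, so Theorem 1 alone does not suffice. We also control how often the intervals $[\tau_j,\mu_j)$ overlap. The counting function $\xi$ below is a finite-dimensional version of Krein's spectral shift function.

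*Proof of Theorem 2.* If $s_1=0$, then $d=0$ by Theorem 1. So assume $s_1>0$, which implies $\psi_1\ge\dots\ge\psi_\kappa>0$.

**0. Set up.** Let $f(x)=x^{p/2}$, $J=\{j_1<\dots<j_\ell\}\subseteq\{1,\dots,m-k\}$, and $r=\min\{\ell,k\}$. Write $x_+=\max\{x,0\}$. For $x\ge0$ define

$$\xi(x)=\#\{i:\ \tau_{j_i}\le x<\mu_{j_i}\}.$$

The condition $\tau_{j_i}\le x$ selects a final segment of the indices $i$, and $x<\mu_{j_i}$ selects an initial segment. Therefore, for every integer $a\ge0$,

$$(\xi(x)-a)_+=\#\{i\le\ell-a:\ \tau_{j_i}\le x<\mu_{j_{i+a}}\}.\tag{2.4}$$

By (1.2), $\mu_{j_{i+k}}\le\mu_{j_i+k}\le\tau_{j_i}$. So (2.4) vanishes for $a=k$, and $\xi\le r$.

Let $b_i$ be the Lebesgue measure of $\{x:\xi(x)\ge i\}$. Since $f'$ is non-increasing on $(0,\infty)$,

$$\sum_{j\in J}\big(f(\mu_j)-f(\tau_j)\big)=\int_0^\infty f'\xi\,dx=\sum_{i=1}^r\int_{\{\xi\ge i\}}f'\,dx\le\sum_{i=1}^rf(b_i).\tag{2.5}$$

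**1. Overlaps.** Fix $0\le a<r$. Let $S$ be the matrix $(\hat u_1\ \cdots\ \hat u_m)$ with the $a$ columns $k-a+1,\dots,k$ deleted. Apply Theorem 1 to $A'=S^TA$ and $C'=S^TC$ with target rank $k-a$, and mark the resulting quantities by primes. We may take $P'$ to be the projector onto the first $k-a$ coordinates.

Then $\mu'=\mu$. Interlacing gives $\tau'_{j+a}\le\tau_j$ and $s_i'\le s_1$. In addition,

$$g_i(C')=h_{k-a+1-i}-h_{k+i}\ge h_{k+1-(a+i)}-h_{k+1},$$

so $\varphi_i'\le\psi_{a+i}$ for $i\le r-a$.

From $j_{i+a}\ge j_i+a$ we get $(\mu_{j_{i+a}}-\tau_{j_i})_+\le d'_{j_i+a}$. Integrate (2.4), and apply (2.3) to the $\ell-a$ distinct indices $j_i+a$:

$$\sum_{i=a+1}^rb_i=\sum_{i=1}^{\ell-a}(\mu_{j_{i+a}}-\tau_{j_i})_+\le\sum_{i=1}^{r-a}\varphi_i'\le\sum_{i=a+1}^r\psi_i.\tag{2.6}$$

**2. First term in the minimum.** Concavity gives $f(b_i)-f(\psi_i)\le f'(\psi_i)(b_i-\psi_i)$. The weights $f'(\psi_i)$ are positive and non-decreasing in $i$. By (2.6), all trailing sums of $b_i-\psi_i$ are non-positive. Summation by parts therefore shows $\sum_{i\le r}f(b_i)\le\sum_{i\le r}f(\psi_i)$. Since $J$ was arbitrary, (2.5) gives

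$$\big(\mu_j^{p/2}-\tau_j^{p/2}\big)_j\prec_w\big(\psi_j^{p/2}\big)_j.\tag{2.7}$$

Summing all entries gives the first bound in (1.5).

**3. Second term in the minimum.** Take $J=\{1,\dots,m-k\}$. Then $r=\kappa$ and $\sum_ib_i=\sum_jd_j\le\sum_j\varphi_j$. Jensen's inequality bounds (2.5) by $\kappa f\big(\sum_j\varphi_j/\kappa\big)$, which is the second bound in (1.5).

**4. Unitarily invariant norms.** With entrywise square roots, $\Phi(\sqrt\mu)\le\Phi(\sqrt\tau)+\Phi(\sqrt\mu-\sqrt\tau)$. Now (2.7) with $p=1$ and Fan dominance give (1.6). ∎

### 2.4. Approximation errors, and norms of the error matrix

*Proof of Corollary 1.*

**1. Upper bound.** For finite $q$ we have $s_j^q\le2^{q-1}\big(|\lambda_j(E)|^q+|\lambda_{m+1-j}(E)|^q\big)$. No eigenvalue index occurs twice, because $2\kappa\le m$. Hence

$$\|s\|_{\ell_q}\le2^{1-1/q}\|E\|_{S_q},$$

and this also holds for $q=\infty$.

For $p\ge2$, insert $\varphi_j\le s_j$ and $\|s\|_{\ell_{p/2}}\le\kappa^{\max\{0,2/p-1/q\}}\|s\|_{\ell_q}$ into (1.4). For $p\le2$, insert $\sum_j\varphi_j\le\kappa^{1-1/q}\|s\|_{\ell_q}$ into the second term of the minimum in (1.5).

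**2. Equality.** For $1\le\ell\le\kappa$ let

$$G=\operatorname{diag}(2I_{k-\ell},\,0_\ell,\,2I_\ell,\,0_{m-k-\ell}),\qquad H=\operatorname{diag}(2I_{k-\ell},\,I_\ell,\,I_\ell,\,0_{m-k-\ell}),$$

and let $P$ project onto the first $k$ coordinates. Then $A=A_k$ and $\|E\|_{S_q}=(2\ell)^{1/q}$, so

$$\|(I-P)A\|_{S_p}^2=2\ell^{2/p}=2^{1-1/q}\ell^{2/p-1/q}\|E\|_{S_q}.$$

Choose $\ell=\kappa$ if $2/p\ge1/q$, and $\ell=1$ otherwise. ∎

The tie in this example is not essential. Replacing $H$ by $H+\delta P$ makes $P$ unique, and the same constant is approached as $\delta\downarrow0$.

### 2.5. Lower bounds for a given sketch

*Proof of Theorem 3, part 1.* For $Q=P$, the upper bounds follow from Theorem 1 and $s_j\le2\epsilon$. It remains to construct a suitable $A$ for an arbitrary $Q$.

**1. The planes.** Let $\mathcal T=\operatorname{span}\{\hat u_1,\dots,\hat u_{k+\ell}\}$. Choose an $\ell$-dimensional subspace $\mathcal Y\subseteq\mathcal T\cap\ker(Q)$. Its orthogonal complement $\mathcal X$ in $\mathcal T$ has dimension $k$.

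By interlacing within $\mathcal T$, the compressions of $H$ to $\mathcal X$ and $\mathcal Y$ have orthonormal eigenvectors $x_j\in\mathcal X$ and $y_j\in\mathcal Y$ with

$$x_j^THx_j\le h_{k+1-j},\qquad y_j^THy_j\ge h_{k+j},\qquad1\le j\le\ell.$$

Choose the sign of $x_j$ so that $x_j^THy_j\le0$. Let $\sin\theta_j$ be a maximizer $t$ in the definition of $\varphi(g_j(C),2\epsilon)$, and form $w_j$ and $N$ as in (2.1). By (2.2),

$$\operatorname{tr}(HN)\ge-\sum_{j\le\ell}g_j(C)\sin^2\theta_j.$$

**2. The matrix $A$.** With $\operatorname{sign}(0)=0$, set

$$E=\epsilon\operatorname{sign}(N)-\sum_{i>k+\ell}\min\{\epsilon,h_i\}\,\hat u_i\hat u_i^T,\qquad G=H+E.$$

The two parts of $E$ act on $\mathcal T$ and $\mathcal T^\perp$, respectively. Hence $\|E\|_2\le\epsilon$ and $\operatorname{tr}(EN)=2\epsilon\sum_j\sin\theta_j$.

The eigenvalues of $G$ on $\mathcal T$ are at least $h_{k+\ell}-\epsilon\ge0$, and those on $\mathcal T^\perp$ lie in $[0,h_{k+\ell}-\epsilon]$. So $A=G^{1/2}$ exists, and $\tau_1,\dots,\tau_\ell$ are the $\ell$ smallest eigenvalues of $G$ on $\mathcal T$.

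**3. The excess.** Apply (1.3) to the vectors $y_j$ in $\ker(Q)$ and to the vectors $w_j$ in $\mathcal T$:

$$\sum_{j\le\ell}\Big(\sigma_j\big((I-Q)A\big)^2-\tau_j\Big)\ge\operatorname{tr}(GN)\ge\sum_{j\le\ell}\big(2\epsilon\sin\theta_j-g_j(C)\sin^2\theta_j\big)=\sum_{j\le\ell}\varphi\big(g_j(C),2\epsilon\big).$$

The Frobenius statement follows because the terms with $j>\kappa$ are non-negative, by (1.2). ∎

*Proof of Theorem 3, part 2.* For each $j\le\kappa$, let the orthogonal matrix $\Omega$ rotate the plane of $\hat u_{k+1-j}$ and $\hat u_{k+j}$ through an angle with $\sin\theta_j=t_j/(2g_j(C))$. Let $\Omega$ fix the remaining $\hat u_i$, and put $A=\Omega C$. Then $\tau_j=h_{k+j}$.

On the $j$th plane, $E$ has eigenvalues $\pm g_j(C)\sin\theta_j=\pm t_j/2$, and it vanishes on the complement of these planes. So $s_j=t_j$.

The compression of $G$ to $\ker(P)$ is diagonal in the basis $\hat u_{k+j}$. Its entries are $h_{k+j}+g_j(C)\sin^2\theta_j=\tau_j+\varphi_j$ for $j\le\kappa$, and $\tau_j$ for $j>\kappa$. They are non-increasing, so they equal the $\mu_j$. ∎

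## 3. Approximation errors in the presence of a gap

This section proves Theorem 4. After fixing notation (Section 3.1), we construct a sketch that attains the bound (Section 3.2) and show that no sketch exceeds it (Section 3.3).

### 3.1. Assumptions

Write $g_j=g_j(A)$ and assume $s_1<g_1$. The numbers

$$e_j=\frac{s_j^2}{2\big(g_j+\sqrt{g_j^2-s_j^2}\big)}$$

are non-increasing in $j$, and $2e_1<g_1$.

Let $\alpha_1\le\dots\le\alpha_k$ be the eigenvalues of the compression of $G$ to $\operatorname{range}(P)$, and put $\tilde d_j=\lambda_{k+1-j}(G)-\alpha_j\ge0$. The gaps between the two compressions,

$$\gamma_j=\alpha_j-\mu_j=g_j-d_j-\tilde d_j,\qquad1\le j\le\kappa,\tag{3.1}$$

are non-decreasing in $j$.

### 3.2. A lower bound for the worst-case error

Let $u_1,\dots,u_m$ be left singular vectors of $A$, and let the spreads $s_j$ be prescribed. For $j\le\kappa$, rotate the pair $(u_{k+1-j},u_{k+j})$ into $(x_j,y_j)$ through the angle $\theta_j\in[0,\pi/4)$ with $\sin2\theta_j=s_j/g_j$. Since $g_j\sin^2\theta_j=e_j$,

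$$x_j^TGx_j=\lambda_{k+1-j}(G)-e_j,\qquad y_j^TGy_j=\tau_j+e_j,\qquad|x_j^TGy_j|=s_j/2.$$

Let $P$ project onto the span of $u_1,\dots,u_{k-\kappa},x_1,\dots,x_\kappa$, and set $C=\begin{pmatrix}PA&(I-P)A\end{pmatrix}$.

Then $H=PGP+(I-P)G(I-P)$ is the diagonal part of $G$ in the rotated basis. Because $2e_1<g_1$, its $k$ largest eigenvalues belong to $\operatorname{range}(P)$, so $P$ is the dominant projector of $C$. The matrix $E$ has eigenvalues $\pm s_j/2$ and zeros, and $\mu=\tau+e$. Hence (1.7) is an equality.

### 3.3. An upper bound for the worst-case error

Steps 1 and 2 assume $\gamma_1>0$, and Step 3 shows that this always holds. The function $\eta$ below is the $2\times2$ eigenvalue shift that also underlies [9, 14]. The continuity argument in Step 3 is a standard companion of the $\sin2\theta$ theorem [3].

**1. A bound in terms of the $\gamma_j$.** Define

$$\eta(\gamma,s)=\max_\theta\big(\tfrac s2\sin2\theta-\gamma\sin^2\theta\big)=\tfrac12\big(\sqrt{\gamma^2+s^2}-\gamma\big),\qquad\eta_j=\eta(\gamma_j,s_j).$$

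Take $J$ and $N$ as in Lemma 2.1, and consider (2.2) with $M=G$. We have $x_j^TGx_j-y_j^TGy_j\ge\gamma_1>0$. So replacing an angle $\theta_j>\pi/4$ by $\pi/2-\theta_j$ does not decrease $\operatorname{tr}(GN)$. After doing so and renumbering the planes, both $\sin^2\theta_j$ and $\sin2\theta_j$ are non-increasing.

By (1.3),

$$\sum_j\sin^2\theta_j\,\big(x_j^TGx_j-y_j^TGy_j\big)\ge\sum_j\gamma_j\sin^2\theta_j.$$

Moreover $x_j^TGy_j=x_j^TEy_j$. Lemma 1.2, applied to the matrix $-\frac12\sum_j\sin2\theta_j\,(x_jy_j^T+y_jx_j^T)$, gives

$$-\sum_j\sin2\theta_j\;x_j^TGy_j\le\sum_j\tfrac{s_j}2\sin2\theta_j.$$

Together these show

$$\sum_{j\in J}d_j\le\sum_{j=1}^{\min\{|J|,\kappa\}}\eta_j.\tag{3.2}$$

This argument uses only that $G$ and $H$ are symmetric, that $PH=HP$, and that $\gamma_1>0$. Replacing $(G,H,P)$ by $(-G,-H,I-P)$ leaves $\gamma_j$ and $s_j$ unchanged and turns $d$ into $\tilde d$. So (3.2) also holds for $\tilde d$.

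**2. Elimination of the $\gamma_j$.** Let $\gamma_j^*=g_j-2e_j=\sqrt{g_j^2-s_j^2}$, so that $\eta(\gamma_j^*,s_j)=e_j$. The function $\eta$ is convex in $\gamma$. Its tangent at $\gamma_j$, together with (3.1), gives

$$\eta_j-e_j\le\omega_jz_j,\qquad\text{where}\quad\omega_j=1-\frac{\gamma_j}{\sqrt{\gamma_j^2+s_j^2}},\quad z_j=\frac{\gamma_j^*-\gamma_j}2=\frac{d_j+\tilde d_j}2-e_j.$$

Since $s_j/\gamma_j$ is non-increasing, $1>\omega_1\ge\dots\ge\omega_\kappa\ge0$. Put

$$T=\max_{0\le r\le\kappa}\ \sum_{j\le r}(\eta_j-e_j)\ \ge0.$$

By (3.2) for $d$ and $\tilde d$, every leading sum $z_1+\dots+z_r$ is at most $T$. Summation by parts gives $\sum_{j\le r}\omega_jz_j\le\omega_1T$ for all $r$. Hence $T\le\omega_1T$, which forces $T=0$.

Now (3.2) yields $d\prec_we$ and $\tilde d\prec_we$. In particular,

$$\gamma_1\ge g_1-2e_1=\sqrt{g_1^2-s_1^2}.\tag{3.3}$$

**3. Positivity of $\gamma_1$.** For $0\le t\le1$ let $H(t)=G-tE$. By Weyl's inequalities,

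$$\lambda_k(H(t))-\lambda_{k+1}(H(t))\ge g_1-ts_1>0.$$

So the dominant rank-$k$ projector $P(t)$ of $H(t)$ is unique and continuous in $t$, and $P(1)=P$. The associated number $\gamma_1(t)$ is continuous as well, and $\gamma_1(0)=g_1$.

Steps 1 and 2 apply to $H(t)$, with spreads $ts_j$, whenever $\gamma_1(t)>0$. By (3.3), $\gamma_1(t)$ never lies in the interval $\big(0,\sqrt{g_1^2-s_1^2}\big)$. By continuity, $\gamma_1(1)>0$.

**4. Norms.** We have shown $d\prec_we$. Since $\mu$, $\tau$ and $e$ are non-increasing, it follows that $\mu\prec_w\tau+e$. Fan dominance gives (1.7). ∎

## Appendix A. Reduction to a CS Decomposition

We prove Lemma 2.1. The use of nested eigenspaces to handle an arbitrary index set goes back to Wielandt [1, Section III.3] and to Hersch and Zwahlen [7]. Here the two chains of eigenspaces lie in different subspaces, and a triangular factorization links them.

**0. Set up.** Write $J=\{j_1<\dots<j_\ell\}$. Let $V=(v_1\ \cdots\ v_{m-k})$ be an orthonormal basis of $\ker(P)$ with $V^TGV=\operatorname{diag}(\mu)$. Let $U=(u_{k+1}\ \cdots\ u_m)$ consist of orthonormal eigenvectors of $G$ for $\tau_1,\dots,\tau_{m-k}$.

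**1. Two subspaces.** For all sufficiently small $\delta>0$, the trailing principal minors of $V^TU+\delta I$ are non-zero, because each is a monic polynomial in $\delta$. Gaussian elimination, started from the last row and column, gives a nonsingular lower triangular $L$ and a nonsingular upper triangular $R$ with $(V^TU+\delta I)L=R$. Multiplying by $V$ gives

$$(I-P)(U+\delta V)L=VR.\tag{A.1}$$

Let $L_J$ and $R_J$ consist of the columns indexed by $J$. Let $Z_\delta$ and $Y_\delta$ be orthonormal bases of $\operatorname{range}(L_J)$ and $\operatorname{range}(VR_J)$.

The first $i$ columns of $VR_J$ are linearly independent and lie in $\operatorname{span}\{v_1,\dots,v_{j_i}\}$. The last $\ell-i+1$ columns of $UL_J$ are linearly independent and lie in $\operatorname{span}\{u_{k+j_i},\dots,u_m\}$. The Courant–Fischer theorem gives

$$\lambda_i(Y_\delta^TGY_\delta)\ge\mu_{j_i},\qquad\lambda_i(Z_\delta^TU^TGUZ_\delta)\le\tau_{j_i},\qquad1\le i\le\ell.$$

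By (A.1), also $(I-P-Y_\delta Y_\delta^T)(U+\delta V)Z_\delta=0$.

By compactness, $(Y_\delta,Z_\delta)$ converges to some $(Y,Z)$ along a sequence $\delta\to0$. Put $W=UZ$. Then $Y$ and $W$ have $\ell$ orthonormal columns each, $PY=0$, and

$$\operatorname{range}\big((I-P)W\big)\subseteq\operatorname{range}(Y),\qquad\sum_{j\in J}(\mu_j-\tau_j)\le\operatorname{tr}\big(G(YY^T-WW^T)\big).\tag{A.2}$$

**2. Angles.** Take an SVD of the map $P:\operatorname{range}(W)\to\operatorname{range}(P)$. It gives an orthonormal basis $w_1,\dots,w_\ell$ of $\operatorname{range}(W)$, orthonormal vectors $x_1,\dots,x_r\in\operatorname{range}(P)$, and angles $\pi/2\ge\theta_1\ge\dots\ge\theta_r\ge0$, with $Pw_j=\sin\theta_j\,x_j$ for $j\le r$. For $j>r$ we have $Pw_j=0$, and we set $\theta_j=0$.

The vectors $(I-P)w_j$ are mutually orthogonal and have lengths $\cos\theta_j$. By (A.2) they lie in $\operatorname{range}(Y)$. Hence $(I-P)w_j=\cos\theta_j\,y_j$ for some orthonormal basis $y_1,\dots,y_\ell$ of $\operatorname{range}(Y)$.

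For $j>r$ we have $w_j=y_j$. Therefore $YY^T-WW^T$ equals the matrix $N$ in (2.1), and (A.2) proves the lemma. ∎
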